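# Step Complexity of Stochastic Gradient Descent in High-Dimensional Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sequential updates does single-pass stochastic gradient descent (SGD) need to be minimax optimal in kernel regression? For dot-product kernels on $\mathbb S^d$, with $n\asymp d^\gamma$ samples and source exponent $s>0$, Zhang, Lin, Liu and Fang (2025) reach the minimax rate, up to logarithms, with $n$ updates. We determine how far this number can be lowered. We construct a predetermined schedule with which plain minibatch SGD attains the minimax rate in a number of steps that does *not* depend on $d$. We also prove a lower bound for every single-pass method that stays in the span of its minibatch gradients, even if its coefficients are chosen in hindsight with knowledge of the target. The two bounds show that the least number of steps $T$ satisfies
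$$\ln T=\sqrt{8\gamma}\,\Big(1-\sqrt{\tfrac{s}{s+1}}\Big)+O(\ln\gamma).$$
Hence momentum, averaging and line search save at most a factor polynomial in $\gamma$. Decaying schedules, in contrast, can require a number of steps polynomial in $d$.

## 1 Introduction

Kernel least squares is one of the few learning problems in which the error of a training algorithm can be computed precisely. Through the neural tangent kernel (Jacot et al., 2018), it also serves as a model of wide networks. Its statistics are well understood when the inputs are uniform on $\mathbb S^d$ and $n\asymp d^\gamma$. Under a source condition with exponent $s$, an optimal estimator learns the spherical harmonics up to degree $p=\lceil\gamma/(s+1)\rceil-1$ and ignores the rest (Lu et al., 2024).

Zhang et al. (2025) showed that single-pass SGD is such an estimator. They use exponentially decaying steps for $s\ge1$, at the cost of a logarithmic factor, and iterate averaging for $s<1$. Their risk exponent cannot be improved, but their algorithm performs $n$ updates one after another. Gradients within a minibatch can be computed in parallel, so the number of updates is the natural next quantity to reduce. The relevant eigenvalues range from order $1$ to order $d^{-p}$. Bounded step sizes therefore need at least order $d^p$ updates, and generic acceleration suggests $d^{p/2}$.

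This leaves two questions. (i) Can the number of updates be made independent of $d$? (ii) What is the least possible number, and can a more elaborate gradient method do better than SGD?

For question (i), the answer is yes. The kernel has a single eigenvalue $\mu_k\asymp d^{-k}$ on the harmonics of degree $k$, so with exact gradients the steps $1/\mu_0,\dots,1/\mu_p$ would suffice. With minibatches, the step $1/\mu_j$ leaves sampling noise in every degree and multiplies the squared error in degree $k<j$ by about $d^{2(j-k)}$. That error feeds the noise of all later steps. We give a rule for repeating and ordering the steps that controls this feedback.

For question (ii), we show that sampling acts as if each $\mu_k$ were spread over an interval of relative width $d^{-(\gamma-k)/2}$. A gradient method must suppress the error on all these intervals at once, which forces nearly as many repetitions as our schedule uses.

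Our contributions are as follows.

- For all $\gamma,s>0$, the last iterate of minibatch SGD attains the minimax rate, with no logarithmic loss, after a number of steps independent of $d$ (Theorem 1).
- An explicit lower bound on the number of steps holds simultaneously for all choices of step sizes and momentum coefficients (Theorem 2).
- Both bounds equal $\gamma^{O(1)}\exp\big(\sqrt{8\gamma}-\sqrt{8(\gamma-p)}\big)$, and the same formula covers every slower polynomial rate (Theorem 3).

## 2 Related Work

**Kernel Regression.** For $n\asymp d^\gamma$, Ghorbani et al. (2021) showed that kernel methods fit a low-degree polynomial, and Ghosh et al. (2021) described the stages of gradient flow. Lu et al. (2023, 2024) found the minimax risk, and Lu et al. (2026) gave learning curves of spectral algorithms along the regularization path. Zhang et al. (2025) treated single-pass SGD. These works concern the risk rather than the least number of updates.

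**SGD over Linear Models.** Minibatching for least squares was analyzed by Lin and Rosasco (2017), Jain et al. (2018) and Mücke et al. (2019). These analyses use about $1/\lambda$ steps to learn an eigenvalue $\lambda$. Accelerated full-batch methods use about $\lambda^{-1/2}$ (Pagliana and Rosasco, 2019). Recent work treats optimal stable schedules (Li et al., 2026) and the serial runtime and critical batch size of particular momentum methods (Morwani et al., 2026; Wang et al., 2026). Exact second-moment recursions like our Lemma 2 appear in Bordelon and Pehlevan (2022) and Velikanov et al. (2023).

**Long Steps and Clustered Spectra.** Choosing reciprocal step sizes as roots of a polynomial goes back to Young (1953), and ordering them for stability to Lebedev and Finogenov (1971). Modern variants include Agarwal et al. (2021), Oymak (2021) and Goujaud et al. (2022).

The closest earlier work is the Big-Step-Little-Step method of Kelner et al. (2022), from which we take the idea of recursively interleaving long and short steps. They also give a stochastic version and a lower bound for deterministic gradients. Their guarantees carry a logarithm of the global condition number for each scale, which here means a power of $\ln d$.

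The passage from perturbed iterations to polynomials on tiny intervals is familiar from finite-precision Krylov methods (Greenbaum, 1989; Musco et al., 2018). Our lower bound makes this passage for independent minibatches.

## 3 Preliminaries

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the uniform distribution on $\mathbb S^d$, and $u_+=\max\{u,0\}$. Limits are taken as $d\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $d$ or on the target. In Theorem 3 and Appendix D they depend only on $s$.

### 3.1 Dot-Product Kernels on the Sphere

Let $V_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$, orthonormal basis $(Y_{k,i})_i$ and orthogonal projection $P_k$. A kernel $K(x,x')=\Phi(x^\top x')$ decomposes as
$$K=\sum_{k\ge0}\mu_kZ_k,\qquad Z_k(x,x')=\sum_iY_{k,i}(x)Y_{k,i}(x'),\qquad \|Z_k(x,\cdot)\|^2=Z_k(x,x)=N_k.$$
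We write $K_x=K(x,\cdot)$.

### 3.2 Regression in RKHS

The excess risk of $f$ is $\|f-f^*\|^2$, where $f^*$ is the regression function. Smoothness is measured by the interpolation norm $\|f\|_{[\mathcal H]^s}^2=\sum_k\mu_k^{-s}\|P_kf\|^2$.

## 4 Setup

### 4.1 SGD for Kernel Regression

The sample is split into disjoint batches of deterministic sizes $B_1,\dots,B_T$ with $\sum_tB_t\le n$. The negative gradient on batch $t$ is
$$g_t(f)=\frac1{B_t}\sum_{i\in\text{batch }t}(y_i-f(x_i))K_{x_i}.$$
We compare two classes of algorithms.

- **Plain SGD.** Set $f_0=0$ and $f_t=f_{t-1}+\eta_tg_t(f_{t-1})$, with deterministic step sizes that do not depend on the target. The output is $f_T$.
- **Gradient-span methods.** Set $\mathcal G_0=\{0\}$ and $\mathcal G_t=\mathcal G_{t-1}+\operatorname{span}\{g_t(f):f\in\mathcal G_{t-1}\}$. The output is any element of $\mathcal G_T$, and may be selected using all the data and $f^*$.

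The second class includes every form of scalar momentum, averaging, weight decay and line search. It also allows several parallel gradient queries per batch.

**The nested schedule.** Fix an integer $0\le q<\gamma$. We read a word over $\{0,\dots,q\}$ as a schedule in which the letter $j$ is a step of size $1/\mu_j$. The *$k$-load* of a letter $j$ is
$$\ell_k(j)=\min\{2(j-k)_+,\ \gamma-k\}.$$

1. Start from the one-letter word $q$. For $k=q-1,\dots,0$, cut the current word from left to right into maximal blocks of total $k$-load at most $\gamma-k$. Write the letter $k$ before the first block, between consecutive blocks and after the last block. Call the result the *skeleton* $U_q$.
2. After each letter $j$ of $U_q$ with $2j>\gamma$, insert the *repair* $W_0W_1\cdots W_{m-1}$, where $m=\lceil2j-\gamma\rceil$. Call the result $W_q$.

The recursion is well founded because $m\le j\le q$. The word $W_q$ depends only on $q$ and $\gamma$, and it contains the letter $q$ exactly once. Fix $\delta\in(0,1)$. That letter receives $\lfloor(1-\delta)n\rfloor$ samples, and every other letter receives $\lfloor\delta n/|W_q|\rfloor$.

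### 4.2 Assumptions

We work in the class for which Zhang et al. (2025) state minimax optimality.

**Assumption 1 (Data).** The input $x$ is uniform on $\mathbb S^d$, and $y=f^*(x)+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$. The samples are i.i.d., and $n\asymp d^\gamma$ for a fixed $\gamma>0$.

**Assumption 2 (Source condition).** For a fixed $s>0$, $\|f^*\|_{[\mathcal H]^s}\le1$.

**Assumption 3 (Kernel).** The function $\Phi(u)=\sum_ja_ju^j$ does not depend on $d$, all $a_j\ge0$, $\Phi(1)<\infty$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$.

These assumptions are in force throughout.

### 4.3 Minimax Lower Bound

**Proposition 1 (Lu et al., 2024; Zhang et al., 2025, Proposition 1).** *Let $p=\lceil\gamma/(s+1)\rceil-1$ and $r_*=\min\{\gamma-p,(p+1)s\}$. Every estimator has worst-case expected excess risk $\gtrsim d^{-r_*}$.*

For $0<r\le r_*$, let $T_{\rm sgd}(r)$ be the least fixed $T$ for which plain SGD can attain worst-case expected excess risk $O(d^{-r})$. Step sizes and batch sizes may depend on $d$. Define $T_{\rm span}(r)\le T_{\rm sgd}(r)$ in the same way for gradient-span methods.

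The highest degree that must be learned is $q(r)=\lceil r/s\rceil-1$. Since $ps<r_*\le(p+1)s$, we have $q(r)\le p=q(r_*)$.

## 5 Main Result

### 5.1 Upper Bound for Plain SGD

**Theorem 1 (A dimension-free number of steps).** *Let $0\le q<\gamma$ be an integer. Plain SGD with the schedule $W_q$ and $T=|W_q|$ satisfies*
$$\sup_{f^*}\mathbb E\|f_T-f^*\|^2\le\mu_{q+1}^s+\frac{1+o(1)}{1-\delta}\cdot\frac{N_q}{n}.$$
*In particular $T_{\rm sgd}(r)\le|W_{q(r)}|$, and $W_p$ attains the minimax rate.*

The first term is the bias of truncating at degree $q$. The second is, up to a factor arbitrarily close to one, the variance of estimating $N_q$ coefficients from the whole sample. So the small number of steps is not paid for by a large constant in the risk. The theorem covers the last iterate in both well-specified and mis-specified problems.

### 5.2 Lower Bound for Gradient-Span Methods

Given $r$ and $q=q(r)$, define integers downward from $k=q$ to $k=1$ by
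$$L_k=\left\lceil\frac{r-ks+2\sum_{j=k+1}^q(j-k)L_j}{\gamma-k}\right\rceil,\qquad L=\sum_{k=1}^qL_k.\tag{1}$$
Each $L_k$ is at least one, because $r>qs$.

**Theorem 2 (Lower bound in hindsight).** *Let $0<r\le r_*$, $q=q(r)\ge1$ and $T<L$. Take the target $f^*=q^{-1/2}\sum_{k=1}^q\mu_k^{s/2}Y_{k,1}$. There is $\omega>0$ such that, for any deterministic batch sizes $1\le B_t\le n$,*
$$\mathbb P\Big(\inf_{f\in\mathcal G_T}\|f-f^*\|^2\ge d^{-r+\omega}\Big)\to1.$$
*In particular $T_{\rm span}(r)\ge L$.*

The infimum is inside the probability, so no tuning rule escapes the bound. It remains valid even if each step receives $n$ fresh samples.

### 5.3 The Optimal Number of Steps

Define
$$\Psi(q)=\sqrt{8\gamma}-\sqrt{8(\gamma-q)}.$$

**Theorem 3 (Step complexity).** *For each $s>0$ there is $C_s$ such that, for all $\gamma\ge2$ and $0<r\le r_*$,*
$$\gamma^{-C_s}e^{\Psi(q(r))}\le T_{\rm span}(r)\le T_{\rm sgd}(r)\le\gamma^{C_s}e^{\Psi(q(r))}.$$
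*At the minimax rate, both $\ln T_{\rm span}(r_*)$ and $\ln T_{\rm sgd}(r_*)$ equal*
$$\sqrt{8\gamma}\,\Big(1-\sqrt{\tfrac{s}{s+1}}\Big)+O(\ln\gamma).$$

Exact gradients would need at most $p+1\le\gamma+1$ steps. Sampling noise thus makes the step count superpolynomial in $\gamma$, while leaving it bounded in $d$.

## 6 Discussion

### 6.1 Where the Exponent Comes From

The following is an informal summary of the proofs. One step of size $1/\mu_k$ reduces the squared error in degree $k$ by a factor $N_k/n\asymp d^{-(\gamma-k)}$. One step of size $1/\mu_j$ with $j>k$ increases it by a factor $d^{2(j-k)}$. If letter $j$ is used $\nu_j$ times, balancing these effects gives
$$(\gamma-k)\nu_k\approx2F_k,\qquad F_k=\sum_{j>k}(j-k)\nu_j.$$
The second difference of $F$ is $\nu$, so $F''\approx2F/(\gamma-k)$. From degree $q$ down to degree $0$, the logarithm of $F$ grows by about $\int_0^q\sqrt{2/(\gamma-k)}\,dk=\Psi(q)$.

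### 6.2 Comparison of Schedules

**Decaying schedules need many steps.** Zhang et al. (2025) identify step size decay as the mechanism that prevents saturation. Decay alone cannot give a dimension-free step count, however large the first step is.

**Proposition 2.** *Suppose $p\ge2$ and $\gamma/(s+1)$ is not an integer. If plain SGD with $\eta_1\ge\dots\ge\eta_T\ge0$ attains the minimax rate, then $T\gtrsim d^{p-1}$.*

**Mis-specification can force loss spikes.** When $s\ge1$ we always have $2p\le\gamma$. When $s<1$ this fails for large $\gamma$, and the trajectory changes character.

**Proposition 3.** *If $2p\le\gamma$, every iterate of the schedule $W_p$ has expected excess risk $O(1)$. If $2p>\gamma$, every plain SGD schedule of bounded length that attains the minimax rate has an iterate with expected excess risk $\gtrsim d^{2p-\gamma}$.*

**Scope.** The schedule uses the uniform input distribution and the eigenvalues $\mu_0,\dots,\mu_q$. The limit $d\to\infty$ is taken at fixed $\gamma$, and we do not quantify how large $d$ must be. The lower bound does not cover preconditioning or reuse of a batch in later steps. The polynomial factor in Theorem 3 is left undetermined.

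## 7 Examples

The table is computed from Section 4.1 and from (1) with $r=r_*$.

| $s$ | $\gamma$ | Minimax rate | Schedule $W_p$ | Steps | Lower bound $L$ |
|---|---|---|---|---|---|
| $1$ | $3$ | $d^{-2}$ | 010 | 3 | 1 |
| $1$ | $5$ | $d^{-3}$ | 0102010 | 7 | 2 |
| $1$ | $7$ | $d^{-4}$ | 01203012010 | 11 | 4 |
| $1$ | $9$ | $d^{-5}$ | 01203104021030210 | 17 | 7 |
| $1/2$ | $7/2$ | $d^{-3/2}$ | 01020010 | 8 | 3 |

When $\gamma\ge2p^2$, each stage of the construction has a single block and $W_p=01\cdots p\cdots10$. This is a geometric warm-up followed by a geometric decay. It has $2p+1$ steps, against a lower bound of at least $p$.

## Appendix A. Basic Properties of the Kernel and of SGD

**Lemma 1.** *For each fixed $k$:*

*(a) $N_k\asymp d^k$, and $\mu_k\asymp d^{-k}$ if $k\le\lfloor\gamma\rfloor+1$.*

*(b) $\sup_{l\ge k}\mu_l\lesssim d^{-k}$ and $\sum_{l\ge k}\mu_l^2N_l\lesssim d^{-k}$.*

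*(c) $\|Y\|_{L^4}\le3^{k/2}\|Y\|$ for all $Y\in V_k$.*

*Proof.* Part (a) is from Ghorbani et al. (2021) and Lu et al. (2023), and is restated as Lemma 3 of Zhang et al. (2025). Part (b) follows from $\sum_l\mu_lN_l=\Phi(1)$ and the monotonicity of $N_l$.

For (c), extend $Y$ to a homogeneous polynomial of degree $k$ and let $G$ be standard Gaussian. Hypercontractivity (Janson, 1997, Chapter 5) gives $\mathbb EY(G)^4\le9^k(\mathbb EY(G)^2)^2$. Factor out the radius and use $\mathbb E|G|^{4k}\ge(\mathbb E|G|^{2k})^2$. ∎

For plain SGD, put $e_{t,k}=\mathbb E\|P_k(f^*-f_t)\|^2$ and $D_t=1+\sum_ke_{t,k}$.

**Lemma 2 (Exact recursion).**
$$e_{t,k}=(1-\eta_t\mu_k)^2e_{t-1,k}+\frac{\eta_t^2\mu_k^2}{B_t}\big(N_kD_{t-1}-e_{t-1,k}\big).\tag{2}$$

*Proof.* Condition on $v=f^*-f_{t-1}$. Then $P_kg_t(f_{t-1})$ is an average of $B_t$ independent copies of $\mu_k(v(x)+\epsilon)Z_k(x,\cdot)$. Each copy has mean $\mu_kP_kv$ and second moment $\mu_k^2N_k(\|v\|^2+1)$. Add the squared mean and the variance of $P_k(f^*-f_t)$, and take expectations. ∎

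We call the last term of (2) the *noise term*. It is nonnegative.

## Appendix B. Upper Bound for the Nested Schedule

We drop the time index. Consider a step with letter $j<\gamma$ and batch size $\gtrsim n$. Its *power* is $Q=d^{2j}D$, with $D$ evaluated before the step. For large $d$, Lemmas 1 and 2 give two facts.

- **(S1)** For each fixed $k$, the noise terms added to all degrees $\ge k$ sum to $O(Qd^{-k-\gamma})$.
- **(S2)** The old value of $e_k$ is multiplied by $O(d^{2(j-k)})$ if $k<j$, by $0$ if $k=j$, and by at most $1$ if $k>j$.

The skeleton has two properties for each $k\le q$. They hold when $k$ is inserted, and they persist because smaller letters have zero $k$-load.

- **(U1)** The first $k$ precedes all larger letters, and the last $k$ follows them all.
- **(U2)** The total $k$-load between consecutive occurrences of $k$ is at most $\gamma-k$.

**Lemma 3.** *Run (2) along $W_q$, with all batch sizes $\gtrsim n$, from any state with $D\le A$. Then:*

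*(a) The letter $q$ has power $\lesssim d^{2q}A$, and every other step has power $\lesssim d^{2q-1}A$.*

*(b) At the end, $e_k\lesssim d^{k-\gamma}A$ for all $k\le q$.*

*Proof.* We use strong induction on $q$. The word has fixed length, so constants may grow from step to step.

A *move* is a skeleton letter together with its repair, if it has one. If $k$ has already occurred in the skeleton, let $\Lambda_k$ be the total $k$-load of the skeleton letters since its latest occurrence. By (U1) and (U2), $\Lambda_k\le\gamma-k$. We show that between moves
$$D\lesssim A,\qquad e_k\lesssim d^{k-\gamma+\Lambda_k}A\quad\text{for every $k$ that has occurred in the skeleton}.\tag{3}$$
This holds initially. Suppose it holds before the skeleton letter $j$, and put $m=\lceil2j-\gamma\rceil_+$.

*The letter $j$.* Its power is $\lesssim d^{2j}A$. By (U1), every $k<j$ has already occurred. So after the step, (S1) and (S2) give
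$$e_k\lesssim d^{k-\gamma+\Lambda_k+2(j-k)}A\quad(k<j),\qquad e_j\lesssim d^{j-\gamma}A,\tag{4}$$
where $\Lambda_k$ is the load before the step. A degree $k>j$ gains $O(d^{2j-k-\gamma}A)$, which is $O(d^{k-\gamma}A)$, and these gains sum to $O(A)$.

For $m\le k<j$ we have $\ell_k(j)=2(j-k)$, so (4) is the bound in (3) with the updated load. Hence the bounds in (3) hold for all degrees $k\ge m$, and $1+\sum_{k\ge m}e_k\lesssim A$. If $m=0$, the move is complete.

*The repair.* For $k<m$ we have $\ell_k(j)=\gamma-k$, so (U2) forces $\Lambda_k=0$ before the step. Thus (4) reads $e_k\lesssim A_k$, where
$$A_k=d^{2j-k-\gamma}A\quad(k<m),\qquad A_m=A.$$
These numbers satisfy $A_l/d\le A_{l+1}\le A_l$.

We claim that $D\lesssim A_l$ before $W_l$ is run, and that $D\lesssim A_m$ at the end of the repair. This is true for $l=0$. Suppose it is true up to some $l<m$. Since $l\le j-1$, we have $l<q$ and $\gamma-l>1$. By the induction hypothesis, every step of $W_l$ has power
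$$\lesssim d^{2l}A_l=d^{2j+l-\gamma}A\le d^{2j-1}A,$$
and $W_l$ leaves $e_k\lesssim d^{l-\gamma}A_l\le A_{l+1}$ for $k\le l$.

The repair has so far used only letters $\le l$, so it has not amplified any degree $k>l$. By (S1), the noise it has added to these degrees obeys the same bounds as the noise added by the letter $j$. They therefore satisfy the same bounds as just after that letter, and their sum is $\lesssim A_{l+1}$. This proves the claim.

After the repair, $D\lesssim A$ and the degrees $k\ge m$ still satisfy (3). For $k<m$ the updated load is $\gamma-k$, so (3) asks only for $e_k\lesssim A$. Thus (3) is preserved.

The power bounds found above give (a). At the end of the word, (U1) gives $\Lambda_k=0$ for all $k\le q$, and (b) follows. ∎

**Proof of Theorem 1.** For large $d$, Lemma 1 and the source condition give $\sum_{k>q}\|P_kf^*\|^2\le\mu_{q+1}^s$. We may take $A=O(1)$.

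If $q=0$, there is one step, and (2) gives $e_0\le(1+\mu_1^s)/B_1$. The other degrees gain $O(d^{-1-\gamma})$ in total, which proves the bound.

Let $q\ge1$, and consider the state just before the letter $q$. For $k<q$, (U2) gives $\Lambda_k\le\gamma-k-\ell_k(q)$, so (3) gives $e_k\lesssim d^{-\ell_k(q)}=o(1)$. The degrees $\ge q$ carry at most $\mu_q^s+o(1)=o(1)$. Hence $D=1+o(1)$, and the letter $q$ leaves
$$e_q\le\frac{(1+o(1))N_q}{(1-\delta)n}.$$
By (S1) and Lemma 3(a), all other noise terms in degrees $\ge q$ sum to $O(d^{q-1-\gamma})$ over the whole run. These degrees are never amplified. By Lemma 3(b), the degrees below $q$ also end with total $O(d^{q-1-\gamma})=o(N_q/n)$. This proves the bound.

Finally, for $q=q(r)$ we have $(q+1)s\ge r$ and $\gamma-q\ge\gamma-p\ge r$, so the risk is $O(d^{-r})$. ∎

## Appendix C. Lower Bound for Gradient-Span Methods

Fix $T$ and the target of Theorem 2. For $1\le k\le q$, let
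$$I_k=\big\{\lambda\in\mathbb R:|\lambda-\mu_k|\le\mu_k\sqrt{N_k/n}\big\}.$$
For each $\lambda\in I_k$ we will construct a test function on which the sampled gradients act as multiplication by $\lambda$.

It suffices to prove the theorem along subsequences on which each $B_t$ either tends to infinity or is constant. Call batch $t$ *large* in the first case and *small* in the second.

### C.1 Each Batch Creates New Directions

Set $\mathcal K_0=\operatorname{span}\{f^*\}$. For batch $t$, write $B=B_t$ and denote its inputs and noises by $(x_i,\epsilon_i)_{i\le B}$. For $c\in\mathbb R^B$, put
$$\Gamma_tc=\frac1B\sum_ic_iK_{x_i},\qquad|c|^2=\frac1B\sum_ic_i^2.$$
For $(v,a)\in\mathcal K_{t-1}\times\mathbb R$, put $c(v,a)_i=v(x_i)+a\epsilon_i$ and $\|(v,a)\|^2=\|v\|^2+a^2$. Then $g_t(f)=\Gamma_tc(f^*-f,1)$ for $f\in\mathcal K_{t-1}$.

Let $\mathcal S_t$ be the space of all $c(v,a)$ for a large batch, and $\mathbb R^B$ for a small batch. Define $\mathcal K_t=\mathcal K_{t-1}+\Gamma_t\mathcal S_t$. Then $\mathcal G_t\subseteq\mathcal K_t$, and $\dim\mathcal K_t\le M$ for a constant $M$. Let $\Pi_{t,k}$ be the orthogonal projection onto $V_k\cap\mathcal K_{t-1}^\perp$, and put $\tau_{t,k}=\mu_k\sqrt{N_k/B_t}$.

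**Lemma 4.** *There are constants $C_t$ such that, with probability tending to one, the following hold for all $1\le t\le T$ and $1\le k\le q$.*

*(a) $\|\Pi_{t,k}\Gamma_tc\|\ge\frac12\tau_{t,k}|c|$ for all $c\in\mathcal S_t$.*

*(b) For a large batch and all $(v,a)$,*
$$|c(v,a)|\ge\tfrac12\|(v,a)\|,\qquad\|P_k\Gamma_tc(v,a)-\mu_kP_kv\|\le(\ln d)\,\tau_{t,k}\|(v,a)\|.$$

*(c) Every $w\in\mathcal K_t$ can be written as $\beta f^*+\sum_i\alpha_iK_{x_i}$, summing over the first $t$ batches, with $\sum_i|\alpha_i|\le d^{C_t}\|w\|$.*

*Proof.* Statement (c) is trivial for $t=0$, with $C_0=0$. Condition on the first $t-1$ batches and suppose (c) holds for $t-1$. All estimates below are uniform under this conditioning.

*Fourth moments.* Fix an integer $J\ge\max\{q,2C_{t-1}\}$. Truncating the power series of $\Phi$ at degree $J$ leaves a remainder bounded by $\Phi(1)|u|^{J+1}$. Also $\mathbb E|x^\top x_i|^{4(J+1)}\lesssim d^{-2(J+1)}$. By (c), each $w\in\mathcal K_{t-1}$ is a polynomial of degree at most $J$ plus a function of $L^4$ norm $O(d^{-1/2})\|w\|$. Lemma 1(c) then gives $\|w\|_{L^4}\lesssim\|w\|$.

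Put $z=\Pi_{t,k}Z_k(x,\cdot)$, and let $z_i$ be its value at $x_i$. Then $\Pi_{t,k}\Gamma_tc=\mu_kB^{-1}\sum_ic_iz_i$. Since $\mathbb E[z\otimes z]=\Pi_{t,k}$, we have
$$\|z\|^2\le N_k,\qquad\mathbb E\|z\|^2\ge N_k-M,\qquad\mathbb E\langle z_1,z_2\rangle^2\le N_k.\tag{5}$$

*Small batch.* By (5), the Gram matrix of the finitely many vectors $z_i/\sqrt{N_k}$ tends to the identity in probability. This gives (a).

*Large batch.* Take an orthonormal basis of $\mathcal K_{t-1}\times\mathbb R$. Let $\xi^1,\xi^2,\dots$ be the corresponding random variables $v(x)+a\epsilon$. They are orthonormal and have bounded fourth moments. They also satisfy $\mathbb E[\xi^lz]=0$, because $\Pi_{t,k}v=0$. Consider the matrix
$$G_{ll'}=\frac1{BN_k}\sum_{i,i'}\xi_i^l\xi_{i'}^{l'}\langle z_i,z_{i'}\rangle.$$

By (5) and Cauchy–Schwarz, the part with $i=i'$ has mean $\mathbf 1\{l=l'\}+O(N_k^{-1/2})$ and variance $O(1/B)$. In the part with $i\ne i'$, each summand has conditional mean zero given either of its two samples. The second moment of that part is therefore at most
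$$\frac2{N_k^2}\,\mathbb E\big[(\xi_1^l\xi_2^{l'})^2\langle z_1,z_2\rangle^2\big]\lesssim\frac{(\mathbb E\langle z_1,z_2\rangle^4)^{1/2}}{N_k^2}\le N_k^{-1/2}.$$
So $G$ tends to the identity in probability. By Chebyshev's inequality, so does the matrix $B^{-1}\sum_i\xi_i^l\xi_i^{l'}$. These two limits give (a) and the first half of (b).

For each basis element, $\mathbb E\|P_k\Gamma_tc(v,a)-\mu_kP_kv\|^2\le\tau_{t,k}^2$. Markov's inequality gives the second half of (b).

*Statement (c).* Write $w=w'+\Gamma_tc$ with $w'\in\mathcal K_{t-1}$ and $c\in\mathcal S_t$. Since $\Pi_{t,1}w=\Pi_{t,1}\Gamma_tc$, part (a) gives $|c|\lesssim\sqrt{dn}\,\|w\|$. The coefficients of $\Gamma_tc$ have absolute sum at most $|c|$, and $\|w'\|\le\|w\|+\Phi(1)|c|$. So (c) holds with $C_t=C_{t-1}+\gamma/2+1$. ∎

### C.2 Reduction to a Polynomial

**Lemma 5.** *On the event of Lemma 4, for every $f\in\mathcal G_T$ there is a real polynomial $R$ of degree at most $T$, with $R(0)=1$, such that*
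$$\max_{1\le k\le q}\ \max_{\lambda\in I_k}\ d^{-ks}R(\lambda)^2\lesssim(\ln d)^{2T}\|f-f^*\|^2.$$

*Proof.* Fix $k$ and $\lambda\in I_k$. We construct $\phi\in V_k$ with $\|\phi\|\lesssim(\ln d)^T$ and $\langle\phi,f^*\rangle=q^{-1/2}\mu_k^{s/2}$ such that, for every $t$,
$$\langle\phi,\Gamma_tc(v,a)\rangle=\lambda\langle\phi,v\rangle\quad\text{(large batch)},\qquad\langle\phi,\Gamma_tc\rangle=0\quad\text{(small batch)}.\tag{6}$$

Start with $\phi_0=Y_{k,1}$. Given $\phi_{t-1}$, define a linear functional $h$ on $\mathcal S_t$ as follows. For a large batch, set
$$h(c(v,a))=\lambda\langle\phi_{t-1},v\rangle-\langle\phi_{t-1},\Gamma_tc(v,a)\rangle.$$
This is well defined, because $(v,a)\mapsto c(v,a)$ is injective by Lemma 4(b). For a small batch, set $h(c)=-\langle\phi_{t-1},\Gamma_tc\rangle$. In both cases
$$|h(c)|\lesssim(\ln d)\,\tau_{t,k}\|\phi_{t-1}\|\,|c|.$$
For a large batch this follows from Lemma 4(b) and $|\lambda-\mu_k|\le\tau_{t,k}$. For a small batch it follows from $\|P_k\Gamma_tc\|\le\mu_k\sqrt{N_k}\,|c|$.

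By Lemma 4(a) and the Riesz representation theorem, there is $\psi\in V_k\cap\mathcal K_{t-1}^\perp$ with $\langle\psi,\Gamma_tc\rangle=h(c)$ on $\mathcal S_t$ and $\|\psi\|\lesssim(\ln d)\|\phi_{t-1}\|$. Put $\phi_t=\phi_{t-1}+\psi$. Inner products with $\mathcal K_{t-1}$ are unchanged. Hence all earlier identities persist, and (6) now holds for batch $t$. Take $\phi=\phi_T$.

Next, for each $f\in\mathcal G_t$ there is a polynomial $\pi$ of degree at most $t$ with $\pi(0)=0$, *the same for all $k$ and $\lambda$*, such that $\langle\phi,f\rangle=\pi(\lambda)\langle\phi,f^*\rangle$. Indeed, this property is preserved by linear combinations. If $f\in\mathcal G_{t-1}$ has polynomial $\pi$, then (6) shows that $g_t(f)$ has polynomial $\lambda(1-\pi(\lambda))$ for a large batch and $0$ for a small one.

With $R=1-\pi$, we obtain $|R(\lambda)|\,q^{-1/2}\mu_k^{s/2}=|\langle\phi,f^*-f\rangle|\le\|\phi\|\,\|f^*-f\|$. ∎

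### C.3 Counting Roots

**Lemma 6.** *If $T<L$, there is $\omega>0$ such that, for large $d$, every polynomial $R$ of degree at most $T$ with $R(0)=1$ satisfies*
$$\max_{1\le k\le q}\ \max_{\lambda\in I_k}\ d^{-ks}|R(\lambda)|^2\ge d^{-r+2\omega}.$$

*Proof.* Otherwise the left side is at most $d^{-r+o(1)}$ along some sequence of dimensions and polynomials. Write $R(\lambda)=\prod_i(1-\lambda/\lambda_i)$. Pass to a subsequence on which the degree is constant and $-\log_d|\lambda_i|\to\chi_i\in[-\infty,\infty]$. Let $\nu_k=\#\{i:\chi_i=k\}$.

Fix $k$. Since there are at most $T$ roots, some $\lambda\in I_k$ is at distance at least $\mu_k\sqrt{N_k/n}/(T+1)$ from all of them. This point satisfies $\lambda\asymp d^{-k}$. The quantity $\log_d|1-\lambda/\lambda_i|^2$ behaves as follows.

- It tends to $0$ if $\chi_i<k$.
- It tends to $2(\chi_i-k)$ if $\chi_i>k$.
- Its lower limit is at least $-(\gamma-k)$ if $\chi_i=k$.

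Summing over the roots gives
$$(\gamma-k)\nu_k\ge r-ks+2\sum_{j=k+1}^q(j-k)\nu_j.$$
Downward induction and (1) give $\nu_k\ge L_k$ for all $k$. Thus $T\ge L$, a contradiction. ∎

**Proof of Theorem 2.** On the event of Lemma 4, Lemmas 5 and 6 show that every $f\in\mathcal G_T$ has $\|f-f^*\|^2\gtrsim(\ln d)^{-2T}d^{-r+2\omega}$. For large $d$ this exceeds $d^{-r+\omega}$. The number $\omega$ does not depend on the batch sizes or on the chosen subsequence. ∎

## Appendix D. Proof of the Optimal Number of Steps

Put $b=s/(s+1)$. Every $q\le p$ satisfies $\gamma-q\ge b\gamma$. The function $\Psi$ is convex, with derivative $\theta_k=\sqrt{2/(\gamma-k)}$ at $k$.

For bounded $\gamma$, both $\Psi(q)$ and $|W_q|$ are bounded, since $|U_q|<2^{q+1}$ and $|W_q|\le|U_q|(1+\sum_{l<q}|W_l|)$. At least one step is always needed, and one suffices when $q=0$. We may therefore assume that $q\ge1$ and that $\gamma$ exceeds a constant depending on $s$.

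**Lower bound.** Put $S_k=\sum_{j>k}L_j$, $F_k=\sum_{j>k}(j-k)L_j$ and $H_k=S_k+\theta_kF_k$. By (1), $L_k\ge\theta_k^2F_k$. Hence
$$S_{k-1}\ge S_k+\theta_k^2F_k,\qquad F_{k-1}=F_k+S_{k-1}\ge F_k+S_k.$$
Since $\theta_{k-1}\le\theta_k$, it follows that
$$H_{k-1}\ge\frac{\theta_{k-1}}{\theta_k}\big(S_{k-1}+\theta_kF_{k-1}\big)\ge\frac{\theta_{k-1}}{\theta_k}(1+\theta_k)H_k.$$
We have $H_{q-1}\ge1$, $\sum_{k=1}^{q-1}\theta_k\ge\Psi(q-1)$ and $\sum_{k=1}^{q-1}\theta_k^2/2\le1/b$. Using $\ln(1+\theta)\ge\theta-\theta^2/2$, we obtain
$$H_0\ge\sqrt b\,e^{\Psi(q-1)-1/b}.$$
Also $H_0\le(1+\sqrt{2\gamma})L$ and $\Psi(q)-\Psi(q-1)\le\theta_q=O(1)$. Therefore $\ln L\ge\Psi(q)-O(\ln\gamma)$.

**Length of the skeleton.** Let $u_k$ be the number of letters $k$ in $U_q$. Put
$$g=3\sqrt\gamma\ln\gamma,\qquad\kappa=\Big(1-\frac{g+4}{b\gamma}\Big)^{-1/2},\qquad w_k=\gamma e^{\kappa(\Psi(q)-\Psi(k))}.$$
We show $u_k\le w_k$ by downward induction, starting from $u_q=1$.

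When $k<q$ is inserted there are $u_k-1$ blocks. For each block except the last, its load plus the load of the next letter exceeds $\gamma-k$. A letter of load $\ell$ satisfies $\ell\le g+(\ell-g)_+$. Summing over these $u_k-2$ blocks gives
$$(u_k-2)(\gamma-k-g)\le\sum_{j>k}2(j-k)u_j+\sum_{j>k}\big(2(j-k)-g\big)_+u_j.\tag{7}$$

By the induction hypothesis and convexity, $u_j\le w_ke^{-\kappa\theta_k(j-k)}$. Since $\sum_{i\ge1}ie^{-ai}=(2\sinh(a/2))^{-2}\le a^{-2}$, the first sum in (7) is at most
$$w_k(\gamma-k)/\kappa^2\le w_k(\gamma-k-g-4).$$
The second sum is at most $2\gamma^2e^{-\theta_kg/2}w_k\le2w_k$. Hence
$$u_k\le2+w_k\Big(1-\frac2{\gamma-k-g}\Big)\le w_k,$$
where the last step uses $w_k\ge\gamma$. In particular $|U_q|\le\gamma^2e^{\kappa\Psi(q)}$.

**Length of the repairs.** We show $|W_q|\le2\gamma^2e^{\kappa\Psi(q)}$ by induction on $q$, the case $q=0$ being trivial. The repair of a letter $j$ consists of at most $\gamma$ words $W_l$ with $l<2j-\gamma$. Moreover,
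$$\Psi(j)-\Psi(2j-\gamma)=(4-2\sqrt2)\sqrt{\gamma-j}\ge\sqrt{b\gamma}.$$
For large $\gamma$, the total length of the repairs is therefore at most
$$\sum_{\gamma/2<j\le q}w_j\cdot2\gamma^3e^{\kappa\Psi(2j-\gamma)}\le2\gamma^5e^{-\sqrt{b\gamma}}e^{\kappa\Psi(q)}\le\gamma^2e^{\kappa\Psi(q)}.$$
This closes the induction.

**Proof of Theorem 3.** Since $\kappa=1+O(\gamma^{-1/2}\ln\gamma)$ and $\Psi(q)\le\sqrt{8\gamma}$, we have $\ln|W_q|\le\Psi(q)+O(\ln\gamma)$. Theorems 1 and 2 give $L\le T_{\rm span}(r)\le T_{\rm sgd}(r)\le|W_q|$, which proves the first statement. The second follows from $\gamma-p=b\gamma+O(1)$. ∎

## Appendix E. Lower Bounds for Restricted Schedules

Suppose plain SGD attains the minimax rate. For $k\le p$, apply (2) to the target $\mu_k^{s/2}Y_{k,1}$. Since $r_*>ks$, we get
$$\prod_t(1-\eta_t\mu_k)\to0.\tag{8}$$

**Proof of Proposition 2.** Suppose $T=o(d^{p-1})$ along a subsequence. Because $\gamma/(s+1)$ is not an integer, $r_*=\gamma-p-1+2c$ for some $c>0$.

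Put $\beta_t=\prod_{u>t}(1-\eta_u\mu_{p+1})$. Since $N_{p+1}\ge2$, unrolling (2) gives
$$e_{T,p+1}\ge\frac{N_{p+1}}2\sum_t\frac{(\eta_t\mu_{p+1}\beta_t)^2D_{t-1}}{B_t}.\tag{9}$$
We have $1-\beta_t=\sum_{u>t}\eta_u\mu_{p+1}\beta_u$. So Cauchy–Schwarz and (9) give $e_{T,p+1}\ge N_{p+1}(1-\beta_t)^2/(2n)$. As $d^{-r_*}=o(N_{p+1}/n)$, all $\beta_t\ge1/2$ for large $d$.

Let $\eta_1,\dots,\eta_J$ be the steps exceeding $3/\mu_0$. The remaining steps sum to $o(d^{p-1})$, so their contribution to the product (8) tends to $1$ for $k\in\{p-1,p\}$. In particular $J\ge1$ and $\sum_{t\le J}\eta_t\gtrsim d^p$.

For the constant target $\mu_0^{s/2}$, we have $D_{J-1}\gtrsim\prod_{t<J}(\eta_t\mu_0-1)^2$. The term $t=J$ of (9) then gives
$$\prod_{t\le J}(\eta_t\mu_0-1)\lesssim d^{(\gamma+p+1-r_*)/2}=d^{p+1-c}.$$
Each factor exceeds $2$, so $J=O(\ln d)$ and $\eta_1\gtrsim d^p/\ln d$. The same display now gives $\eta_t\lesssim d^{1-c}\ln d$ for $2\le t\le J$.

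As $p\ge2$, these steps also sum to $o(d^{p-1})$. So (8) forces both $\eta_1\mu_p\to1$ and $\eta_1\mu_{p-1}\to1$. This contradicts $\mu_{p-1}/\mu_p\asymp d$. ∎

**Proof of Proposition 3.** If $2p\le\gamma$, the word $W_p$ has no repairs. Then (3) holds after every step, with $A=O(1)$.

Conversely, if $T$ is bounded, (8) with $k=p$ forces $|\eta_t|\gtrsim d^p$ for some $t$. At that step, (2) with $k=0$ gives $e_{t,0}\ge\eta_t^2\mu_0^2/n\gtrsim d^{2p-\gamma}$. ∎
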